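# Probabilistic Fair Clustering with Ordered Groups: Tight Bounds on the Fairness Violation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fair clustering, every cluster must contain each protected group in roughly prescribed proportions. Esmaeili, Brubach, Tsepenekas and Dickerson extended this problem in two separate ways: membership may be probabilistic, or the groups may be ordered values $0,\dots,R$, such as ages. For one exactly known ordered attribute, their rounding has constant additive violation on every interval of values, and violation $O(R)$ in earth mover's distance. We show that neither guarantee survives when the two extensions are combined. Unless P = NP, the best interval violation attainable in polynomial time is $\Theta(\log R)$ for $k$-center, $k$-median and $k$-means. For the last two objectives, the best earth mover's violation is $\Theta(R\sqrt{\log R})$. The upper bounds come with constant approximation ratios. The lower bounds hold even for polynomial ratios, and even if each point has only three possible values.

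## 1 Introduction

Automated systems often divide people into clusters and then treat each cluster differently. Fair clustering [9] limits the resulting disparities by asking every cluster to resemble the population. Two features of real protected attributes complicate this. They are often predicted rather than observed, and many of them, such as age and income, are ordered.

Esmaeili et al. [11] introduced a model for each feature. For an ordered attribute in $\{0,\dots,R\}$, they turn any color-blind $\alpha$-approximation into an $(\alpha+2)$-approximation that violates a constraint on each cluster's total value by $O(R)$. Their rounding actually preserves the number of people in every age bracket up to a constant. This matters, because a cluster of children and retirees can have exactly the right average age.

We ask how far this stronger guarantee extends. Two extensions are suggested by [11] itself. Its census experiment uses predicted age groups, which are both uncertain and ordered, and its conclusion proposes protecting several attributes at once. Both extensions force an unbounded loss, and we determine its order.

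| Membership | Interval violation | Earth mover's violation ($k$-median, $k$-means) |
|---|---|---|
| One exact attribute, by the rounding of [11] | $O(1)$ | $O(R)$ |
| One uncertain attribute, or three exact ones | $\Theta(\log R)$ | $\Theta(R\sqrt{\log R})$ |

The lower bound in [11] concerns the rounding of a given fractional solution. Ours apply to all polynomial-time algorithms, on instances that have a cheap and perfectly fair integral solution. They concern the whole distribution in a cluster. If only the mean is constrained, an uncertain value can simply be replaced by its expectation.

**Outline & Contributions.** After reviewing earlier work (§2) and defining the problem (§3), we give the algorithm (§4.1). We then build our main tool, a set of points that no nearly fair cluster can split (§4.2). It yields matching lower bounds for $k$-median and $k$-means with two clusters on a line (§4.3), and for $k$-center on a tree (§4.4). As a by-product, it is NP-hard to tell whether three permutations have discrepancy at most 2 or $\Omega(\log n)$. The proof of the main tool is in Appendix A.

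## 2 Related Work

Chierichetti et al. [9] initiated the study of proportional representation in clustering. Bercea et al. [5] and Bera et al. [4] obtained constant ratios with additive violations by rounding an assignment LP. The violation in [4] grows linearly with the number of groups containing a point, which is $\Theta(R^2)$ for intervals. The rounding of [11] exploits the order instead, in the manner of Shmoys and Tardos [16]. Duppala et al. [10] model uncertainty by adversarial changes to unordered labels. Hardness results such as that of Cheng et al. [8] concern the constant in the approximation ratio. We know of no earlier lower bound on the violation that is unbounded for a fixed number of attributes.

Our problem is close to the discrepancy of permutations, surveyed in [2]. Bohus [6] gave an $O(\log n)$ algorithm for three permutations, and Newman, Neiman and Nikolov [15] constructed a matching example. Franks [12] proved an $\Omega(\sqrt{\log n})$ root-mean-square bound for six permutations. These examples have no good coloring at all, so they do not say whether a good coloring can be found when one exists. Charikar, Newman and Nikolov [7] proved hardness of that kind for general set systems. Bansal et al. [1] proved it for permutations, with a gap that grows with the number of permutations.

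We borrow three ideas. Our rounding adapts the method of Beck and Fiala [3] and Bohus [6] to many clusters. Composing set splitting with a system of high discrepancy follows [7]. Following signs down a binary tree is the standard argument for Haar-type matrices (see [14]). The new ingredient is a comparison of a sequence with its own interleaving. It forces a nearly fair cluster to take the sequence at a uniform rate, and trees at several scales then force that rate to be almost an integer.

## 3 Preliminaries and Problem Definition

Let $\mathcal C$ be a set of $n$ points with a metric $d$. Points may share a location. A solution consists of at most $k$ centers $S\subseteq\mathcal C$ and an assignment $\phi:\mathcal C\to S$. Its cost is
$$\Big(\sum_{j\in\mathcal C}d(j,\phi(j))^p\Big)^{1/p},$$
where $p=1,2,\infty$ give $k$-median, $k$-means and $k$-center.

### 3.1 Ordered Probabilistic Fair Clustering

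There is a fixed number $m$ of attributes, with values in $\{0,\dots,R\}$ and $R\ge2$. Each point $j$ has a given distribution for each attribute $a$. We write $p_j^a(I)$ for the probability that the value lies in the interval $I$. An attribute is *exact* if each point has a single possible value $r_j^a$.

The input includes bounds $0\le l_I^a\le u_I^a\le1$. For a cluster $C$, let $\mathrm{viol}^a(C,I)$ be the least $\gamma\ge0$ such that
$$l_I^a|C|-\gamma\ \le\ \sum_{j\in C}p_j^a(I)\ \le\ u_I^a|C|+\gamma .$$
Let OPT be the least cost of a solution with no violation. We measure a solution by its *interval violation* and its *earth mover's violation*, which are respectively
$$\max_{C,a,I}\ \mathrm{viol}^a(C,I)\qquad\text{and}\qquad\max_{C,a}\ \sum_{t=0}^{R}\mathrm{viol}^a(C,[0,t]).$$

The bounds are *proportional* if $l_I^a=u_I^a$ is the population share of $I$. In that case the second sum is $|C|$ times the earth mover's distance between the cluster and the population. Equivalently, it is the worst violation of the mean constraint of [11] over all 1-Lipschitz functions of the attribute.

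### 3.2 Exact Attributes

**One attribute.** The rounding of [11] sorts the fractional contents of a cluster by value and cuts them into unit slots. Each slot receives at most one point, and at most one slot stays empty. If the values above a threshold have fractional mass $x$, their integral count therefore lies in $[\lfloor x\rfloor-1,\lceil x\rceil]$. This gives the first row of the table.

**Three attributes.** These are a special case of one uncertain attribute. Replace $(r^1,r^2,r^3)$ by the uniform distribution on
$$\{\,r^1,\ (R+1)+r^2,\ 2(R+1)+r^3\,\}.$$
If the bounds were proportional, use proportional bounds again. Otherwise, divide the bounds by three within each block and leave other intervals unconstrained. The fair solutions are unchanged, and violations within a block are divided by three. With proportional bounds, the same holds for every threshold $[0,t]$. It therefore suffices to prove our lower bounds for three exact attributes.

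## 4 Approximation Algorithms and Matching Lower Bounds

### 4.1 An Algorithm for Ordered Probabilistic Membership

**Theorem 4.1.** *Given an $\alpha$-approximation for color-blind clustering, one can compute in polynomial time a solution of cost at most $(\alpha+2)\mathrm{OPT}$, with interval violation $O(\log R)$ and earth mover's violation $O(R\sqrt{\log R})$.*

#### 4.1.1 Step 1, Centers and a Fractional Assignment

This step is that of [4, 11]. Compute color-blind centers $S$. Consider moving each optimal fair cluster to the member of $S$ nearest its center. Unions of fair clusters are fair. A point $j$ with optimal center $\phi^*(j)$ now pays at most $2d(j,\phi^*(j))+d(j,S)$.

Hence the LP that assigns points fractionally to $S$, subject to all interval constraints, has a solution $x^0$ of cost at most $(\alpha+2)\mathrm{OPT}$. For $k$-center, we guess the radius and omit longer assignments.

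#### 4.1.2 Step 2, Rounding

*Proof of Theorem 4.1.* Start from $x=x^0$. A variable *floats* if it lies in $(0,1)$, and only floating variables will change. For a cluster $i$, define the errors
$$E^a(t)=\sum_jp_j^a([0,t])\,(x_{ij}-x^0_{ij}).$$

Each cluster passes through its own sequence of epochs. An epoch starts with a set $J$ of $f$ floating points, and ends once at most $f/2$ of them float. During the epoch, the cluster holds certain linear forms constant, according to the first rule that applies.

1. If $f\ge4m(R+1)$, it holds every $E^a(t)$.
2. If $f\ge16$, let $G^a(t)=\sum_{j\in J}p_j^a([0,t])$. For each $a$ and each integer $1\le\ell\le f/(8m)$, it holds $E^a$ at the first threshold where $G^a\ge8m\ell$. It also holds its size and $\langle\lfloor E_0\rfloor,E\rangle$, where $E_0$ is the error vector at the start of the epoch.
3. Otherwise, it holds nothing.

The cluster imposes at most $f/4$ equations, which is less than half its current number of floating variables. Each fractionally assigned point imposes one equation, $\sum_ix_{ij}=1$, and has at least two floating variables. So some nonzero direction preserves all equations. Choose its sign so that the cost does not increase, and move until a variable becomes integral.

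There are at most $nk$ moves. Each direction can be taken integral with polynomial bit length, independently of the current denominators, so the running time is polynomial.

Epochs under rule 1 create no error. Under rule 2, each threshold $t$ has a held threshold $t'\le t$, or $t'=-1$, with $G^a(t)-G^a(t')<8m$. Thus every coordinate of the change $\delta=E-E_0$ is less than $8m$ in absolute value. Moreover,
$$\|E\|_2^2-\|E_0\|_2^2=2\langle E_0-\lfloor E_0\rfloor,\delta\rangle+\|\delta\|_2^2=O(R).$$

Each cluster has $O(\log R)$ epochs under rule 2. Its epochs under rule 3 together change each error, and the size, by less than 16. At the end, the size error is less than 16, $\|E\|_\infty=O(\log R)$, and $\|E\|_2^2=O(R\log R)$. Cauchy–Schwarz gives $\|E\|_1=O(R\sqrt{\log R})$. Since $x^0$ was fair, both bounds follow. ∎

### 4.2 A Set of Points That Cannot Be Split

Fix an integer $h\ge1$ and a power of two $Q$, and let $N=2Q\cdot2^h$.

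For each $q\in\{1,2,4,\dots,Q\}$, take a complete binary tree with $h$ levels and put $q$ elements in each node. This uses fewer than $N$ elements. Add padding elements to obtain a set $T$ of size $N$. The sequences $T^{\rm pre},T^{\rm in},T^{\rm post}$ list the trees by increasing $q$, traversing each in preorder, inorder and postorder respectively. The elements of a node are consecutive, and the padding comes last.

Let $A,B,D$ be three more sequences, each of $N$ new elements, and let $V=A\cup B\cup T\cup D$. Form three lists:

| Positions | $1,\dots,2N$ | $2N+1,\dots,3N$ | $3N+1,\dots,4N$ |
|---|---|---|---|
| $\pi_1$ | $A$, then $B$ | $T^{\rm pre}$ | $D$ |
| $\pi_2$ | $B$, then $T^{\rm in}$ | $D$ | $A$ |
| $\pi_3$ | $A_1,B_1,A_2,B_2,\dots,A_N,B_N$ | $T^{\rm post}$ | (none) |

For weights $X$ on $V$, let $P_a(t)$ be the weight of the first $t$ elements of $\pi_a$. Define
$$g_2=P_1-P_2\ \text{ on }\{0,\dots,4N\},\qquad g_3=P_1-P_3\ \text{ on }\{0,\dots,3N\}.$$
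Constant weights give $g_2=g_3=0$. The next lemma is a robust converse.

**Lemma 4.2.** *Suppose that one of the following holds.*

*(a) $X$ is integer valued, and $|g_a(t)-g_a(t')|\le h/84$ for all $a,t,t'$.*

*(b) $X$ is $\{0,1\}$-valued, $h\ge h_Q$, and there are reals $b_2,b_3$ with*
$$\sum_t|g_2(t)+b_2|+\sum_t|g_3(t)+b_3|\le\varepsilon_QN\sqrt h .$$
*Here $h_Q$ and $\varepsilon_Q\in(0,1)$ are suitable constants depending only on $Q$.*

*Then there is an integer $z$ such that every consecutive segment $D'$ of $D$ satisfies $\big|X(D')-z|D'|\big|\le N/Q$.*

*Proof.* See Appendix A. ∎

We reduce from *2-2 set splitting*. An instance has Boolean variables, and clauses consisting of four variables. A clause is *split* if exactly two of its variables are true.

**Theorem 4.3** (Guruswami [13]; see also [7]). *There are constants $\lambda$ and $\eta>0$ such that, for instances in which each variable occurs in at most $\lambda$ clauses, it is NP-hard to distinguish the following cases. YES: some assignment splits all clauses. NO: every assignment leaves at least an $\eta$ fraction unsplit.*

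We may assume that $\lambda$ is a power of two and that every variable occurs. Let $s$ be the total number of variables and clauses, assumed sufficiently large. Both reductions use $h=\lceil\log_2s\rceil$, $Q\ge\lambda$ and $K=N/\lambda$.

Give each variable and each clause its own *range* of $4N$ positive values, $o+1,\dots,o+4N$. For a clause $c$, let $r_c=o+2N$ be the middle of its range. For a variable $v$, define two sets of $4N$ points.

- The **bundle** has one point for each element of $V$. Its attribute $a$ is $o$ plus its position in $\pi_a$. This leaves the third attribute of $D$ undefined. Cut $D$ into $\lambda$ segments of length $K$. For each clause $c\ni v$, give one segment the third value $r_c$. Give unused segments the third value 0.
- The **filler** consists of $(o+t,o+t,o+t)$ for $1\le t\le3N$, and $(o+t,o+t,0)$ for $3N<t\le4N$.

Two properties are immediate.

**(P1)** The bundle and the filler have the same histogram in every attribute, with one exception. For each $c\ni v$, the bundle has $K$ points with third value $r_c$ in place of 0.

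**(P2)** Let $Y$ be a multiset of bundle and filler points, and let $X$ record the multiplicities of the bundle points. For $t'<t$ in the domain of $g_a$, and $I=(o+t',o+t]$,
$$g_a(t)-g_a(t')=|\{j\in Y:r_j^1\in I\}|-|\{j\in Y:r_j^a\in I\}|.$$
This holds because filler points contribute equally to both counts.

### 4.3 Lower Bounds for $k$-Median and $k$-Means

**Theorem 4.4.** *There is a constant $\kappa>0$ with the following property. For every fixed $1\le p<\infty$ and $\epsilon\in(0,1)$, it is NP-hard to find a solution of cost at most $n^{(1-\epsilon)/p}\,\mathrm{OPT}$ that has either interval violation at most $\kappa\log R$ or earth mover's violation at most $\kappa R\sqrt{\log R}$. This holds for $k=2$, points on a line and proportional bounds, with three exact attributes or with one attribute that has three possible values per point.*

Take $Q=16\lambda$ and place the ranges consecutively. Set $R=4Ns+1$, so that $\log R=\Theta(h)$. Let $U$ consist of one bundle and one filler for each variable. For $Y\subseteq U$ and $I\subseteq[0,R-1]$, define
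$$e^a(I)=|\{j\in Y:r^a_j\in I\}|-\tfrac12|\{j\in U:r^a_j\in I\}|.$$

**Lemma 4.5.** *In the YES case, some $Y$ has $e^a(I)=0$ for all $a$ and $I$. In the NO case, every $Y$ satisfies*
$$\max_{a,I}|e^a(I)|>\frac h{168}\qquad\text{and}\qquad\sum_a\sum_{t<R}|e^a([0,t])|=\Omega(R\sqrt h).$$

*Proof.* In the YES case, take the bundles of the true variables and the fillers of the false ones. By (P1), every value in a variable's range is halved. Each $r_c$ is halved because $c$ is split. Since $|Y|=|U|/2$, the value 0 is halved as well.

Now fix any $Y$ in the NO case. For each variable $v$, let $X$ indicate which of its bundle points lie in $Y$. Whenever Lemma 4.2 applies, it gives an integer $z_v$, and taking $D'=D$ shows that $z_v\in\{0,1\}$. If it applies to all four variables of a clause $c$, then
$$\Big|e^3(\{r_c\})-K\Big(\sum_{v\in c}z_v-2\Big)\Big|\le\frac{4N}Q=\frac K4 .\tag{1}$$
In that case $z$ splits $c$, provided that $|e^3(\{r_c\})|\le K/2$.

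Suppose that $|e^a(I)|\le h/168$ for all $a$ and $I$. The two counts in (P2) are equal for $U$ itself, so hypothesis (a) holds for every variable. By (1), all clauses are split, a contradiction.

For the second bound, define the *load* of a range as
$$\sum_a\sum_{t=o}^{o+4N}|e^a([0,t])|.$$
Call the range *good* if its load is at most $\frac12\varepsilon_QN\sqrt h$.

In a variable's range, (P2) shows that $e^1([0,o+t])-e^a([0,o+t])$ equals $g_a(t)$ plus a constant. Good variables therefore satisfy hypothesis (b).

In a clause's range, $e^3([0,t])$ is constant on at least $2N$ thresholds on each side of its jump at $r_c$. Good clauses therefore have $|e^3(\{r_c\})|\le\sqrt h\le K/2$.

Assign the bad variables arbitrarily. By (1), every unsplit clause is bad or contains a bad variable. There are at least $s/5$ clauses, so at least $\eta s/(5\lambda)$ ranges are bad. Each threshold belongs to at most two loads. The total is therefore $\Omega(sN\sqrt h)=\Omega(R\sqrt h)$. ∎

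*Proof of Theorem 4.4.* Put $U$ at the origin. At each of $-1$ and $+1$, put $M=|U|^{\lceil3/\epsilon\rceil}$ points with values $(R,R,R)$. Then $n=2M+|U|$ and $n^{1-\epsilon}\le M/|U|^2$. Use proportional bounds and $k=2$.

In the YES case, open centers at $\pm1$. Send the set $Y$ of Lemma 4.5 to $+1$ and the rest of $U$ to $-1$. This solution is fair, so $\mathrm{OPT}^p\le|U|$. An algorithm with the stated ratio must then return a solution with $\mathrm{cost}^p\le M/|U|$.

Consider any solution of such cost in the NO case. It has centers at both $-1$ and $+1$, and at most $M/|U|$ of the added points cross to the other side. Thus the cluster $C$ at $+1$ satisfies
$$\big||C|-n/2\big|\le M/|U|+|U|.$$
For $I\subseteq[0,R-1]$, the count prescribed for $C$ therefore differs from half the count in $U$ by at most $(M+|U|^2)/n\le1$. Taking $Y=C\cap U$ gives
$$\mathrm{viol}^a(C,I)\ge|e^a(I)|-1.$$
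By Lemma 4.5, both violations exceed the stated bounds if $\kappa$ is small enough. The algorithm would thus distinguish the two cases. The claim for one uncertain attribute follows from §3.2. ∎

**Relaxed bounds.** Suppose that the bounds are $(1\pm\delta)$ times the population shares, for a fixed small $\delta$. The interval argument works for any $h$, and it uses only intervals containing at most $8N$ points. Take the largest $h$ with $8N\delta\le1$. The relaxation then changes each relevant violation by at most one, so interval violation $\Omega(\log(1/\delta))$ remains unavoidable.

**Corollary 4.6.** *Given three permutations of $n$ elements, it is NP-hard to distinguish prefix discrepancy at most 2 from prefix discrepancy $\Omega(\log n)$.*

*Proof.* Sort $U$ by each attribute. We break ties by listing the following groups consecutively.

- A value in a variable's range, if used, is held by one bundle point and one filler point. They form a pair.
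- The points at $r_c$ form quadruples, with one point from each variable of $c$.
- At third value 0, pair each bundle point with a filler point of the same variable. Each variable has $K$ filler points left per occurrence, and these form quadruples by clause.

In the YES case every group is halved, so every prefix has discrepancy at most 2. In the NO case, each interval of values is a difference of two prefixes. Lemma 4.5 then applies, and $h=\Theta(\log|U|)$. ∎

### 4.4 A Lower Bound for $k$-Center

For $k$-center, two clusters cannot give a large gap. Indeed, guess OPT and join all points within distance OPT of each other. Each component is a union of optimal clusters, so it is fair and has diameter $O(k)\cdot\mathrm{OPT}$. We show that allowing a small logarithmic violation gives essentially no improvement on this ratio.

**Theorem 4.7.** *For every $\epsilon\in(0,1)$ there is a $\kappa_\epsilon>0$ such that it is NP-hard to find a $k$-center solution with interval violation at most $\kappa_\epsilon\log R$ and radius at most $\max(k,R,\sqrt n)^{1-\epsilon}\,\mathrm{OPT}$. This holds on tree metrics, with three exact attributes or with one attribute that has three possible values per point.*

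*Proof.* **Construction.** Let $\rho=s^{\lceil4/\epsilon\rceil}$. The tree has a hub and, for each variable, a leg of $4\rho$ unit edges. Let $k$ be its number of vertices. Let $Q$ be the least power of two that is at least $16\lambda k$, and let $W=8k$.

Each variable now has two ranges. The first carries its *positive* bundle and filler, as in §4.2. The second carries its *negative* bundle and filler, built in the same way but with attributes 2 and 3 exchanged.

A *$v$-packet* contains:

- one bundle and one filler for each range of $v$;
- two fillers for each range of every other variable;
- for each clause $c$, $K$ copies of $(0,r_c,r_c)$ if $v\in c$, and $2K$ copies otherwise.

The *hub packet* contains two fillers for each range of every variable, and $2K$ copies of $(0,r_c,0)$ for each clause $c$. Pad all packets with points $(0,0,0)$ to a common size $Z=O(sN)$.

Place the hub packet at the hub. Place one $v$-packet at each internal vertex of leg $v$, and $W$ of them at the end of that leg.

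By (P1), all packets have the same histograms on the variables' ranges. Each has $2K$ points with second value $r_c$. Each $v$-packet also has $2K$ points with third value $r_c$, while the hub packet has none.

The bounds are as follows.

- For an interval inside a variable's range, both bounds equal its share of a packet.
- For $\{r_c\}$ in attribute 2, both bounds are $2K/Z$.
- For $\{r_c\}$ in attribute 3, the bounds are $(2-1/W)K/Z$ and $2K/Z$.
- All other bounds are 0 and 1.

**YES case.** Start with one cluster at each vertex. For every true variable and every edge of its leg, exchange one of its positive bundles located at the outer endpoint with one of its positive fillers located at the inner endpoint.

All sizes are unchanged, as are the histograms at internal vertices. The hub gains exactly $2K$ points with third value $r_c$, for every $c$. An end vertex loses at most $K$ such points, which its lower bound permits because it has $WZ$ points. Hence $\mathrm{OPT}\le1$.

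**NO case.** Suppose that a solution has radius at most $\rho$ and interval violation $\gamma\le h/168$. Define
$$\sigma_c(Y)=\frac{|\{j\in Y:r_j^2=r_c\}|-|\{j\in Y:r_j^3=r_c\}|}{K}.$$
Then $\sigma_c(\mathcal C)=2$, and every cluster $C$ satisfies
$$-\frac{2\gamma}K\le\sigma_c(C)\le\frac{|C|}{WZ}+\frac{2\gamma}K.\tag{2}$$

Let $O_v$ be the union of the clusters centered on leg $v$ at distance more than $2\rho$ from the hub. It contains only points of $v$-packets, so $|O_v|\le(W+k)Z$. Let $O_0$ be the union of all remaining clusters. It contains no point at an end vertex, so $|O_0|\le kZ$.

Since $K\ge32k2^h$, we have $2\gamma k/K\le1/8$. Summing (2) gives
$$-\tfrac18\le\sigma_c(O_v)\le\tfrac54,\qquad|\sigma_c(O_0)|\le\tfrac14.\tag{3}$$

If $v\notin c$, then $\sigma_c(O_v)=0$. If $v\in c$, only the bundles of $v$ contribute to $\sigma_c(O_v)$.

The two counts in (P2) have the same prescribed share. Hypothesis (a) of Lemma 4.2 therefore holds for every cluster and each range of $v$. Each application has error at most $N/Q\le K/(16k)$. Over the clusters of $O_v$, add the integers obtained for the negative bundle and subtract those for the positive bundle. The result is an integer $z_v$, independent of $c$, with
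$$|\sigma_c(O_v)-z_v|\le\tfrac18\qquad\text{for all }c\ni v.$$

By (3), $z_v\in\{0,1\}$. Since $\sigma_c(\mathcal C)=2$, we also have
$$\Big|\sum_{v\in c}z_v-2\Big|\le\frac14+\frac48<1 .$$
Thus $z$ splits every clause, a contradiction.

**Parameters.** We have $k=O(s\rho)$, $N=O(s^2\rho)$, $R=O(s^3\rho)$ and $n=O(s^5\rho^2)$. The reduction is polynomial, and $\max(k,R,\sqrt n)^{1-\epsilon}\le\rho$ for large $s$. Finally, $h=\Omega(\epsilon\log R)$, and §3.2 gives the claim for one uncertain attribute. ∎

## 5 Conclusions & Future Research

For one exact ordered attribute, the rounding of [11] preserves a cluster's whole distribution up to a constant. We showed that this cannot be extended to uncertain values or to three attributes, even at a polynomial loss in cost, unless P = NP. We also gave an algorithm that attains the resulting bounds with the original ratio $\alpha+2$.

Two cases remain open. The first is that of two exact attributes with many clusters. For $k=2$ they admit constant violation, because the incidence matrix of two chains is totally unimodular. Three is therefore the least number of exact attributes for which Theorem 4.4 can hold. The second is whether our earth mover's bound is also optimal for $k$-center.

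## 6 Broader Impact

These are worst-case results about one definition of fairness, and they do not imply that fair clustering is impractical. They do show that a guarantee proved for observed ages may fail for predicted ages. The algorithm provides fairness only in expectation under the supplied distributions, so it inherits any bias in the model that produced them.

## Appendix A: Omitted Proofs

### A.1 Common Setup for Lemma 4.2

In each part we will choose a real $\mu$ and set $y=X-\mu$. This does not change $g_2$ or $g_3$. From now on, $P_a$ denotes prefix sums of $y$. Write $y_A,y_B,y_D,y_{\rm pre},y_{\rm in},y_{\rm post}$ for the prefix sums of $y$ along the six sequences, and $\|\cdot\|$ for the distance to the nearest integer.

It suffices to prove
$$\|q\mu\|\le\tfrac14\quad(q=1,2,4,\dots,Q),\qquad|y(D')|\le\frac N{2Q}\quad\text{for all segments }D'.\tag{4}$$
To see this, let $z$ be the integer nearest $\mu$. If $|\mu-z|\le1/(4q)$ with $q<Q$, then $|2q(\mu-z)|\le1/2$. Hence $|2q(\mu-z)|=\|2q\mu\|\le1/4$. By induction, $|\mu-z|\le1/(4Q)$. Therefore
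$$\big|X(D')-z|D'|\big|\le\frac N{4Q}+\frac N{2Q}\le\frac NQ.$$

Consider the tree with $q$ elements per node. The total weight $y(w)$ of a node $w$ lies in $\mathbb Z-q\mu$, so $|y(w)|\ge\|q\mu\|$.

A *walk* starts at the root and makes $h$ left or right turns, the last one at a leaf. Let $L$ consist of the earlier trees and of the nodes lying to the left of the walk's path. Then:

- $L$ is a prefix of $T^{\rm post}$;
- $L$ together with the nodes where the walk turns right is a prefix of $T^{\rm in}$;
- $L$ together with the whole path is a prefix of $T^{\rm pre}$.

Call the lengths of these prefixes $t_3,t_2,t_1$ respectively. We obtain
$$H:=\sum_{\text{left turns}}y(w)-\sum_{\text{right turns}}y(w)=y_{\rm pre}(t_1)-2y_{\rm in}(t_2)+y_{\rm post}(t_3).\tag{5}$$
Each of $t_1,t_2,t_3$ determines the leaf. So each of them takes any given value on at most two of the $2^h$ walks.

### A.2 Proof of Lemma 4.2(a)

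Let $\Delta=h/84$ and $\mu=X(A)/N$, so that $y_A(N)=0$. Compare the lists on each block of $N$ positions. The two functions in each of the following pairs differ by at most $\Delta$ everywhere:
$$(y_A,y_B),\quad(y_B,y_{\rm in}),\quad(y_A,y_D),\quad(y_D,y_{\rm pre}),\quad(y_{\rm pre},y_{\rm post}).\tag{6}$$
Comparing the first $2t$ positions of $\pi_1$ and $\pi_3$ gives
$$|P_1(2t)-y_A(t)-y_B(t)|\le\Delta\qquad(0\le t\le N).$$

Let $\Gamma=\max_t|y_A(t)|$. Since $y_A(N)=0$, the number $P_1(2t)$ is a value of $y_A$ or of $y_B$. Its absolute value is thus at most $\Gamma+\Delta$. It follows that $2\Gamma\le\Gamma+3\Delta$, so $\Gamma\le3\Delta$.

By (6), we have everywhere
$$|y_B|,|y_D|\le4\Delta,\qquad|y_{\rm in}|,|y_{\rm pre}|\le5\Delta,\qquad|y_{\rm post}|\le6\Delta.$$
Take the walk that turns left exactly when $y(w)\ge0$. By (5),
$$h\|q\mu\|\le H\le21\Delta=h/4.$$
Also, $|y(D')|\le8\Delta\le2^h=N/(2Q)$. This proves (4). ∎

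### A.3 Proof of Lemma 4.2(b)

Let $\Delta=\varepsilon_Q\sqrt h$. We choose $\varepsilon_Q$ below, and then take $h_Q$ large enough that $1\le\Delta\le N/4$. All implicit constants in this proof are absolute.

We have $g_2(0)=0$, and $g_2$ changes by at most one per step. If $|b_2|>N$, then $\sum_t|g_2(t)+b_2|\ge N^2/2>\Delta N$, contrary to the hypothesis. So $|b_2|\le N$. Set $\mu=(X(A)+b_2)/N\in[-1,2]$. Then $|y|\le2$ and $y_A(N)=-b_2$.

Write $F\approx F'$ if $\sum_{t=0}^{N-1}|F(t)-F'(t)|=O(\Delta N)$. The first block gives $y_B\approx y_A+b_2$. Since $P_1(t)=y_A(t)$ and $P_1(N+t)=y_B(t)-b_2$ for $0\le t\le N$, it follows that
$$P_1(2t)\approx y_A(2t\bmod N).$$
The bound on $g_3$ gives $P_1(2t)+b_3\approx y_A(t)+y_B(t)$. Hence $F=y_A+b_2-b_3$ satisfies
$$2F(t)\approx F(2t\bmod N).$$
Because $F$ changes by at most two per step,
$$\sum_t|F(2t\bmod N)|=2\sum_{t\text{ even}}|F(t)|\le\sum_t|F(t)|+N.$$
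Combining the last two displays gives $F\approx0$.

For each pair in (6), the hypothesis says that the difference is $\approx$ a constant. Thus each of the six prefix-sum functions is $\approx$ a constant. In particular, $y_D$ changes by at most two per step, so it stays within $O(\sqrt{\Delta N})$ of its constant. For large $h$, this gives the second part of (4).

Now choose a uniformly random walk in the tree with $q$ elements per node. By (5) and the remark following it, some constant $b$ satisfies
$$\mathbb E|H-b|=O(\Delta N/2^h)=O(\Delta Q).$$
The variable $H$ is a martingale sum of $h$ increments $\pm y(w)$ with fair signs. So $\mathbb EH=0$, and
$$\mathbb E|H|\le2\,\mathbb E|H-b|=O(\Delta Q).\tag{7}$$

Suppose that $\|q\mu\|>1/4$. Every increment then has absolute value between $1/4$ and $2Q$. Expanding the moments one increment at a time gives
$$\mathbb EH^2\ge h/16,\qquad\mathbb EH^4\le3h^2(2Q)^4.$$
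By Hölder's inequality,
$$\mathbb E|H|\ge\frac{(\mathbb EH^2)^{3/2}}{(\mathbb EH^4)^{1/2}}=\Omega\big(\sqrt h/Q^2\big).$$
This contradicts (7) when $\varepsilon_Q$ is a sufficiently small multiple of $Q^{-3}$. The first part of (4) follows. ∎
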